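# A Unique Time-Consistent Mean-Variance Portfolio with Only Risky Assets under a Volatility Cap of at Most Twice the Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pun (2018) solved the time-consistent mean-variance problem with only risky assets and unrestricted positions by reducing it to an Abel differential equation. This reduction fails under portfolio constraints, because the strategy is no longer affine in wealth. We study the resulting fully nonlinear system in a market with deterministic Lipschitz coefficients. The constraint sets are compact, depend on time and wealth in a Lipschitz way, and satisfy two further conditions: the one-period objective falls off quadratically around its maximizer, and no feasible portfolio is more than twice as volatile as another. Examples are volatility caps up to twice the minimum volatility, suitable long-only versions of such caps, and suitable tracking-error limits. For every horizon and every risk tolerance, we prove that the extended Hamilton-Jacobi-Bellman system has a classical solution. Its Hölder continuous strategy is, up to null sets, the only equilibrium among all measurable feedback strategies, randomized ones included. The key step is to show that the Hamiltonian is strictly concave wherever the marginal value of wealth vanishes. For convex constraints, we recover Pun's solution when it is feasible and identify a projected Abel equation as the large-wealth limit.

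*JEL Classification:* C61, C73, G11

*Key words:* Time-consistent strategy; Portfolio constraints; Uniqueness of equilibrium; Extended HJB system; Abel's differential equation

## 1. Introduction

The dynamic version of the mean-variance (MV) criterion of Markowitz (1952) is time-inconsistent. Basak and Chabakauri (2010) and Björk et al. (2017) therefore look for an equilibrium of the game among the investor's successive selves. Pun (2018, Proposition 3.1) found such an equilibrium in a market where every asset is risky. His value function is quadratic in wealth, his strategy is affine, and their coefficients are determined by an Abel equation. Lam et al. (2019) treat the same market by a system of ordinary differential equations.

These solutions require unrestricted positions. With a positive risk tolerance and unequal mean returns, Pun's portfolio weights are unbounded as wealth approaches zero, so every bound on the weights binds somewhere. Constrained strategies have been computed numerically by Wang and Forsyth (2011), Cong and Oosterlee (2016) and Van Staden et al. (2018). Analytical results are available when wealth separates from the problem. This happens when risk tolerance is proportional to wealth, as in Björk et al. (2014); see Bensoussan et al. (2014) and Liang et al. (2024) for constraints in that setting. The preprint arXiv:2612.26265 studies an exploratory problem with positions in a fixed interval.

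The general theory does not close the gap. Lei and Pun (2023) assume that the optimizer of the Hamiltonian is a smooth function of the derivatives. They prove local well-posedness, and global well-posedness conditional on an a priori estimate. Wang et al. (2026) construct randomized equilibria when only the drift is controlled. The preprints arXiv:2612.24784 and arXiv:2612.35173 address well-posedness of fully nonlinear equilibrium Hamilton-Jacobi-Bellman (HJB) equations. As far as we know, they concern preferences that depend on the evaluation time and do not cover the constrained MV problem.

A specific obstacle arises here. The investor maximizes $A\cdot\text{mean}-\frac12B\cdot\text{variance}$, where $A$ and $B$ are built from derivatives of the unknown functions. The maximizer depends only on the direction of $(A,B)$, so it is discontinuous at the origin, however smooth the constraint set is. Without constraints, the explicit solution shows that $B>0$. With constraints, one has to prove that $(A,B)$ stays away from the discontinuity.

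This paper makes three contributions.

1. We extend Pun's Proposition 3.1 to compact constraints satisfying Assumptions 2.1 and 2.2 below, and prove classical solvability and uniqueness among all measurable randomized feedback strategies (Theorem 3.1). The horizon, the risk tolerance and the mean returns need not be small. To our knowledge, no such uniqueness theorem was known for a constrained MV problem in which wealth does not separate.
2. We prove that $A=0$ forces $B>0$ when feasible volatilities differ by a factor of at most two (Proposition 3.2).
3. We give a stability estimate that links the constrained strategies to Pun's solution and to his Abel equation.

Several tools are borrowed. Differentiating a one-dimensional equation to put it in divergence form goes back to Kruzhkov (1967). The determinant of three independent copies comes from Karlin and McGregor (1959), and Hobson (1998) used three copies to prove convexity of option prices. Our test function is a self-similar profile of the kind studied by Kamin et al. (1991). Vanishing regularization is also the route to existence in Wang et al. (2026).

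Section 2 formulates the game and Section 3 states the main results. Section 4 relates them to the unconstrained solution, Section 5 checks the assumptions for concrete constraints, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Game-Theoretic Formulation of the Constrained Problem

### 2.1. The Model

There are $p$ risky assets with deterministic mean return vector $\mu(t)$ and covariance matrix $\Sigma(t)$, $t\in[0,T]$. The market may be incomplete. For $v\in\mathbb R^p$, put $m_v=v'\mu(t)$ and $q_v=v'\Sigma(t)v$.

To treat positive and signed wealth together, fix $\vartheta_0\in[-1,1]$ and write wealth as
$$x=\xi(y)=\sinh y+\vartheta_0\cosh y,\qquad s=\frac{d\xi}{dy},\qquad \vartheta=\frac{\xi}{s}\in[-1,1].$$
The amounts invested are $u=s(y)v$. If $\vartheta_0=1$, then $x=s=e^y$ and $v$ is the vector of portfolio weights. If $\vartheta_0=0$, wealth ranges over $\mathbb R$ and $s=\sqrt{1+x^2}$. At $z=(t,y)$, the investor must choose $v$ in a set $K(z)\subset\{v:\mathbf 1'v=\vartheta(y)\}$.

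**Assumption 2.1.** The functions $\mu$ and $\Sigma$ are Lipschitz, and $\Sigma$ is positive-definite. The sets $K(z)$ are nonempty and compact, lie in a fixed compact subset of $\mathbb R^p\setminus\{0\}$, and are Lipschitz in $z$ for the Hausdorff distance.

This assumption is in force throughout. The next one is used only where stated. For real $A,B$, let $H(v)=m_vA-\frac12q_vB$.

**Assumption 2.2.**

(a) There is $c>0$ such that, for all $z,A,B$, some $v^*\in K(z)$ satisfies
$$H(v^*)-H(v)\ge c\,(|A|+B^+)\,|v-v^*|^2\quad\text{for all }v\in K(z).\tag{1}$$

(b) For all $z$, $\ \max_{K(z)}q_v\le4\min_{K(z)}q_v$.

A *strategy* is a Borel probability kernel $\pi(z,dv)$ carried by $K(z)$. It is *pure* if it is a point mass. Let $\Lambda(z)$ be the convex hull of $\{(m_v,q_v):v\in K(z)\}$. A *pair* is a Borel map $z\mapsto(m,q)(z)\in\Lambda(z)$. Each strategy defines a pair by averaging. The corresponding wealth is $X=\xi(Y)$, where $Y$ is the weak solution of
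$$dY=(m-\tfrac12\vartheta q)\,dt+\sqrt q\,dW,\qquad\text{with generator }L=\tfrac12q\,\partial_{yy}+(m-\tfrac12\vartheta q)\,\partial_y.\tag{2}$$
For a pure strategy, this is the law of the usual self-financing wealth process.

Below, $c$ and $C$ denote positive constants that may change from line to line. The spaces $C^\alpha$ and $C^{2+\alpha}$ are the parabolic Hölder spaces on $[0,T]\times\mathbb R$, with global norms.

### 2.2. The Equilibrium Value Function

For a risk tolerance $\lambda\ge0$, the reward is
$$J(z,\pi)=\lambda\,\mathbb E_z[X_T]-\operatorname{Var}_z(X_T).$$
Its natural scale is $\rho=s(\lambda+s)$.

**Definition 2.1.** A strategy $\pi$ is an *equilibrium* if, for every $z=(t,y)$ with $t<T$ and every strategy $\hat\pi$,
$$\liminf_{h\downarrow0}\frac{J(z,\pi)-J(z,\pi_h)}h\ge0,$$
where $\pi_h$ equals $\hat\pi$ on $[t,t+h)$ and $\pi$ afterwards.

For a pair, define
$$g=\mathbb E_z[X_T],\qquad f=\mathbb E_z[X_T^2],\qquad V=\lambda g+g^2-f,$$
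$$A=V_y,\qquad B=2g_y^2+\vartheta V_y-V_{yy}.\tag{3}$$
In the wealth variable, $A=sV_x$ and $B=s^2(2g_x^2-V_{xx})$. By Lemma A.1, $g$ and $f$ belong to $W^{1,2}_{2,\rm loc}$ and are annihilated by $\partial_t+L$. Hence $(\partial_t+L)V=qg_y^2$, that is,
$$V_t+mA-\tfrac12qB=0\quad\text{a.e.}\tag{4}$$

**Definition 2.2.** With $A,B$ given by (3), the *extended HJB system* is
$$V_t+\max_{v\in K(z)}H(v)=0,\qquad V(T,\cdot)=\lambda\xi,\tag{5}$$
$$g_t+L^{v^*}g=0,\qquad g(T,\cdot)=\xi,\tag{6}$$
where $v^*$ attains the maximum in (5) and $L^{v^*}$ is its generator.

This is the system (6)–(7) of Pun (2018), with the supremum restricted to $K$.

**Theorem 2.1 (Verification and its converse).** Let $V,g$ belong to a strategy $\pi$. If $V\in C^{1,2}$ and (5) holds everywhere, then $\pi$ is an equilibrium. Conversely, if $\pi$ is an equilibrium, then at almost every $z$ equation (5) holds and $\pi(z,\cdot)$ is carried by the maximizers of $H$.

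## 3. Time-Consistent Mean-Variance Strategies under Constraints

### 3.1. Classical Solution to the Extended HJB System

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $T>0$ and $\lambda\ge0$ be arbitrary.

1. The system (5)–(6) has a solution with $V/\rho\in C^{2+\alpha}$, $g/s\in C^{2+\alpha}$ and $v^*\in C^\alpha$ for some $\alpha\in(0,1)$. At every point, $v^*$ is the only maximizer in (5).
2. The pure strategy $v^*$ is an equilibrium, with reward $V$ and expected terminal wealth $g$.
3. Every equilibrium is the point mass at $v^*(z)$ for almost every $z$.

Changing a strategy on a null set does not change the law of wealth, so the exceptional set in part 3 cannot be removed.

### 3.2. Analysis of the Hamiltonian

We call a pair a *relaxed solution* if $V/\rho\in C^{2+\alpha}$ for some $\alpha\in(0,1)$ and the pair maximizes $mA-\frac12qB$ over $\Lambda(z)$ at every $z$. By (4) and continuity, (5) then holds everywhere. The following three propositions are proved in Appendix A. The first is preparatory.

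**Proposition 3.1.** A relaxed solution exists.

A relaxed solution could have discontinuous coefficients, and nothing so far makes it unique. The next result is the main step.

**Proposition 3.2.** Under Assumption 2.2(b), every relaxed solution satisfies $B>0$ wherever $A=0$. Moreover,
$$|A|+B^+\ge c\rho\quad\text{on }[0,T]\times\mathbb R.\tag{7}$$

**Proposition 3.3.** Suppose that, for a relaxed solution, there are $c>0$ and points $v^*(z)\in K(z)$ with
$$H(v^*(z))-H(v)\ge c\rho\,|v-v^*(z)|^2\quad\text{for all }z\text{ and }v\in K(z).\tag{8}$$
Then parts 1 and 2 of Theorem 3.1 hold. If $\pi$ is any equilibrium for a risk tolerance $\tilde\lambda\ge0$, then
$$\int_0^T\!\!\int_{y_0-1}^{y_0+1}\!\!\int|v-v^*(z)|^2\,\pi(z,dv)\,dy\,dt\le C\left(\frac{\tilde\lambda-\lambda}{\lambda+s(y_0)}\right)^2,\tag{9}$$
with $C$ independent of $y_0$, $\tilde\lambda$ and $\pi$.

*Proof of Theorem 3.1.* Take the relaxed solution of Proposition 3.1. Inequalities (1) and (7) give (8). Proposition 3.3 then yields parts 1 and 2, and (9) with $\tilde\lambda=\lambda$ yields part 3. $\square$

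## 4. Properties of the Constrained Strategies

This section does not need Assumption 2.2. We use the notation
$$a=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad v_0=a\Sigma^{-1}\mathbf 1,\qquad\theta=\Sigma^{-1}(\mu-m_{v_0}\mathbf 1),\qquad b=\theta'\Sigma\theta .$$
Here $a$ and $b$ are the coefficients of Pun's Abel equation. We also write $|v|_\Sigma^2=v'\Sigma v$. If $K(z)$ is convex and $B>0$, strong concavity gives
$$H(v^*)-H(v)\ge\tfrac12B\,|v-v^*|_\Sigma^2.\tag{10}$$

### 4.1. Link with the Unconstrained Strategy

**Corollary 4.1.** Let $\vartheta_0=0$, and let $u^*$ be the strategy of Pun (2018, Proposition 3.1). If each $K(z)$ is convex and contains $u^*/s$, then $u^*/s$ is the only equilibrium, up to null sets.

*Proof.* Pun's functions solve (5)–(6), because the unconstrained maximizer is feasible. In his notation, $B=2e_1^2e_2s^2$. This is at least $c\rho$ since $s\ge1$. So (10) gives (8), and Proposition 3.3 applies. $\square$

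If $\lambda>0$ and $b>0$ on $[0,T]$, then $u^*/s$ is bounded and bounded away from zero. Small balls around it in the budget hyperplane then satisfy the hypotheses.

### 4.2. Link with the Abel Differential Equation

Let $\vartheta_0=1$, and let $K=K(t)$ be convex and independent of wealth. For $e\ge1$, let $w(t,e)$ minimize $q_v+2(1-1/e)m_v$ over $K(t)$. This function is bounded, continuous, and Lipschitz in $e$. Therefore
$$\frac{de_2}{dt}=-e_2\,q_{w(t,e_2)},\qquad e_2(T)=1,\tag{11}$$
has a unique solution $e_2\ge1$ on $[0,T]$. Where the constraint is slack, $q_w=a+b(1-1/e_2)^2$, and (11) is Pun's Abel equation. Projected equations of this type appear in Liang et al. (2024). Put $v^\circ(t)=w(t,e_2(t))$.

**Corollary 4.2.** In this setting, $v^\circ$ is the only equilibrium for $\lambda=0$, up to null sets. For $\lambda>0$, every equilibrium $\pi$ satisfies
$$\int_0^T\!\!\int_{|y-\log x|\le1}\int|v-v^\circ(t)|^2\,\pi(z,dv)\,dy\,dt\le C\lambda^2/x^2\qquad(x>0).$$

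*Proof.* Under $v^\circ$ we have $g=e_1x$ and $f=e_1^2e_2x^2$, where $e_1=\exp\int_t^Tm_{v^\circ}$. For $\lambda=0$, this gives
$$A=2e_1^2(1-e_2)x^2,\qquad B=2e_1^2e_2x^2 .$$
Thus $v^\circ$ maximizes $H$ and defines a relaxed solution, and (10) gives (8). Both claims follow from Proposition 3.3. $\square$

## 5. Illustrations with Risk Limits

Take $\vartheta_0=1$, so that $v$ is the vector of weights.

**Corollary 5.1.** Let $\mu$ and $\Sigma$ be constant, with $b>0$. Theorem 3.1 applies to each of the following subsets of $\{\mathbf 1'v=1\}$.

1. *Volatility cap:* $K=\{q_v\le\bar q\}$, where $a<\bar q\le4a$.
2. *Long-only with a cap:* $K=\{v\ge0,\ q_v\le\bar q\}$, where $a_+<\bar q\le4a_+$ and $a_+$ is the least long-only variance. The assets with the highest and the lowest mean must each be unique and have variance above $\bar q$.
3. *Tracking-error limit:* $K=\{|v-v_b|_\Sigma\le r\}$, where the benchmark $v_b$ is off the frontier $v_0+\mathbb R\theta$ and $0<r\le|v_b|_\Sigma/3$.

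*Proof.* Assumptions 2.1 and 2.2(b) are immediate, so we check (1).

In cases 1 and 2, first drop the cap. For small $\nu>0$, the maximizers of $\pm m_v-\nu q_v$ then have variance above $\bar q$. By concavity, the maximizers $v_\pm$ over $K$ have variance exactly $\bar q$. If $B\le2\nu|A|$, choose the sign of $A$ and write
$$H(v)=|A|(\pm m_v-\nu q_v)+(\nu|A|-\tfrac12B)\,q_v .$$
Both terms are largest at $v_\pm$, so $H(v_\pm)-H(v)\ge\nu|A|\,|v-v_\pm|_\Sigma^2$. If $B>2\nu|A|$, use (10). In either case (1) follows.

In case 3, write $v=v_b+d$ and $\ell=A\theta-B(v_b-v_0)$. Linear independence gives $|\ell|_\Sigma\ge c(|A|+|B|)$. For $(A,B)\ne0$, put $\beta=\max(B,|\ell|_\Sigma/r)$. Up to a constant,
$$H=-\tfrac12\beta\,|d-\ell/\beta|_\Sigma^2+\tfrac12(\beta-B)|d|_\Sigma^2 .$$
On $K$, both terms are largest at $d=\ell/\beta$, which gives (1). $\square$

In case 1, the equilibrium is
$$v^*=v_0+\frac{A}{\max\{B,\ |A|\sqrt{b/(\bar q-a)}\}}\;\theta ,$$
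and Proposition 3.2 says that the denominator never vanishes. The estimate $a=0.0111$ for S&P sectors in Pun (2018, Table 1) gives a minimum volatility of about 10.5%. Every cap above that level and up to 21% is therefore covered.

## 6. Conclusion

Under Assumptions 2.1 and 2.2, the constrained MV problem with only risky assets has exactly one feedback equilibrium on every horizon, up to null sets. This equilibrium is pure and comes from a classical solution of the extended HJB system.

Some cases remain open. We do not know whether the bound of two on the volatility ratio can be removed, and we do not claim that it is sharp. A short-selling ban without a cap generally violates Assumption 2.2(a), so for that constraint we prove uniqueness only when $\lambda=0$. Constraint sets containing a riskless portfolio are excluded, because (2) may then degenerate.

## A. Proofs

Write $Q_r=[t_0,t_0+r^2]\times[y_0-r,y_0+r]$ for the cylinder based at $z_0=(t_0,y_0)$. A *parabolic quadratic* is a linear combination of $1,y,y^2,t$. We use the following known results. All coefficients in them are bounded, and all leading coefficients are bounded away from zero.

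- **(F1)** With Borel coefficients, (2) has a weak solution, which is unique in law. Itô's formula holds locally for functions in $W^{1,2}_2$ (Krylov, 1980, Sections 2.6 and 2.10; Stroock and Varadhan, 1979, Exercise 7.3.3).
- **(F2)** Weak solutions of $u_t+(a_2u_y+a_1u)_y=0$ with measurable coefficients and smooth terminal data obey local sup and Hölder estimates up to time $T$, in terms of their local $L^2$ norm and the data. Nonnegative solutions obey Harnack's inequality (Ladyzhenskaya et al., 1968, Chapter III; Aronson and Serrin, 1967).
- **(F3)** Let $\alpha>0$ be small enough, depending on the ellipticity constants. Suppose the coefficients of $u_t+\sup_i\{a_2^iu_{yy}+a_1^iu_y+a_0^iu+h^i\}=0$ are bounded in $C^\alpha$ uniformly in $i$, and the terminal value is in $C^{2+\alpha}$. Then there is a unique solution in $C^{2+\alpha}$, with norm bounded in terms of these data (Krylov, 1987; Safonov, 1988; Wang, 1992).
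- **(F4)** If $u\in W^{1,2}_{2,\rm loc}$ in one space dimension, then at almost every $z_0$ we have $\sup_{Q_r}|u-P|=o(r^2)$. Here $P$ is the parabolic quadratic formed from $u$ and its weak derivatives at $z_0$ (Crandall et al., 1998).
- **(F5)** Let $u\in W^{1,2}_{2,\rm loc}$, let $q_0>0$ be constant and let $0<\nu<1$. If the root mean square of $u_t+\frac12q_0u_{yy}$ over $Q_r$ is $O(r^\nu)$, then $\sup_{Q_r}|u-P|=O(r^{2+\nu})$ for some parabolic quadratic $P$ (Han, 1998).

### A.1. Linear Estimates and Verification

A *weight* is a smooth function $\omega(y)>0$ with $\omega_y/\omega$ and $\omega_{yy}/\omega$ bounded. Put
$$\|u\|_{\omega,t}^2=\sup_{t\le r\le T}\|\omega u(r,\cdot)\|_{H^1}^2+\|\omega u\|^2_{W^{1,2}_2((t,T)\times\mathbb R)}.$$

**Lemma A.1.** Let $m,q$ be bounded Borel functions with $\inf q>0$. The problem $u_t+Lu=h$, $u(T,\cdot)=u_T$, has a unique solution of finite norm whenever the right side below is finite, and
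$$\|u\|_{\omega,t}\le C\big(\|\omega h\|_{L^2((t,T)\times\mathbb R)}+\|\omega u_T\|_{H^1}\big).\tag{12}$$
The moments $g,f$ are the solutions with $h=0$ and $u_T=\xi,\xi^2$. For some $\alpha\in(0,1)$,
$$|g|\le Cs,\qquad f\le Cs^2,\qquad g_y\ge cs,\qquad\|g_y/s\|_{C^\alpha}+\|f_y/s^2\|_{C^\alpha}\le C,$$
$$|g(t',y)-g(t,y)|\le Cs\,|t'-t|^{(1+\alpha)/2}.\tag{13}$$
The constants depend on the coefficients only through their bounds. If the coefficients converge a.e. with common bounds, then $g$, $f$ and $g_y$ converge locally uniformly.

*Proof.* The function $U=\omega u$ solves an equation with the same leading coefficient and bounded lower-order terms. Multiply it by $U_{yy}-U$ and use
$$\int U_t(U_{yy}-U)\,dy=-\frac12\frac d{dt}\|U\|_{H^1}^2 .$$
Young's and Gronwall's inequalities give (12), and the method of continuity gives existence.

For the data $\xi^i$, $i=1,2$, use the weights $1/(s^i\cosh(y-y_0))$ with $y_0$ arbitrary. This gives the first two bounds in (13), and local $W^{1,2}_2$ bounds of size $s(y_0)^i$. By (F1), the solutions are martingales along $Y$, so they equal $g$ and $f$.

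Their $y$-derivatives solve
$$u_t+\big(\tfrac12qu_y+(m-\tfrac12\vartheta q)u\big)_y=0\tag{14}$$
weakly, so (F2) gives the Hölder bounds. Testing (14) with $\omega^2u^-$ shows that $g_y\ge0$. Since $g_y(T,\cdot)=s$, we have $g_y\ge s/2$ on a fixed time interval before $T$. A Harnack chain then gives $g_y\ge cs$.

The last bound in (13) follows by expanding $g(t,y)=\mathbb E\,g(t',Y_{t'})$, for $t'>t$, to first order in space. For the convergence statement, apply (12) to the difference of solutions. The source tends to zero by dominated convergence, and (13) gives equicontinuity. $\square$

*Proof of Theorem 2.1.* Conditioning at time $t+h$ gives
$$J(z,\pi_h)=\mathbb E\,V(t+h,Y_{t+h})-\operatorname{Var}g(t+h,Y_{t+h}).$$
Let $\eta=Y_{t+h}-y$, and let $(\bar m,\bar q)$ be the expected time average of the pair of $\hat\pi$ over $[t,t+h]$. Its distance to $\Lambda(z)$ tends to zero. Moreover,
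$$\mathbb E\eta=h(\bar m-\tfrac12\vartheta\bar q)+o(h),\qquad\mathbb E\eta^2=h\bar q+o(h),\qquad\mathbb E\big[\eta^4e^{C|\eta|}\big]=O(h^2).$$
By (13), the variance term equals $h\bar q\,g_y(z)^2+o(h)$. Hence, wherever $V$ has a parabolic Taylor expansion,
$$J(z,\pi_h)-V(z)=h\,(V_t+\bar mA-\tfrac12\bar qB)+o(h).$$
This proves the first claim.

For the converse, the expansion holds a.e. by (F4). Given such a point $z$ and $v\in K(z)$, let $\hat\pi(z')$ be a Borel choice of a point of $K(z')$ nearest to $v$. Then $(\bar m,\bar q)\to(m_v,q_v)$, so $V_t+H(v)\le0$. Together with (4), this proves the converse. $\square$

### A.2. Relaxed Solutions

**Lemma A.2.** Let the data $(\vartheta_0^j,\lambda_j,K_j)$ converge locally uniformly and satisfy Assumption 2.1 with common constants. Let $(m_j,q_j)$ be pairs with first moments $g_j$. Let $V_j$ solve (5) with $g=g_j$, and let $V_j/\rho_j$ be bounded in $C^{2+\alpha}$. Suppose that $(m_j,q_j)$ attains the maximum in (5) everywhere up to an error $\varepsilon_j\to0$. Then a subsequence of $(A_j,B_j)$ converges locally uniformly to the functions $(A,B)$ of a relaxed solution for the limiting data.

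*Proof.* Along a subsequence, $V_j\to V$ in $C^{1,2}_{\rm loc}$. By Lemma A.1, we may also assume that $g_j\to g$ weakly in $W^{1,2}_{2,\rm loc}$, with $g_j$ and $\partial_yg_j$ converging locally uniformly. So (5) holds in the limit.

Let $\mathcal F(z)$ be the compact convex set of maximizers in $\Lambda(z)$. Fix $z_0$ with $t_0<T$ at which $g$ has the expansion $P$ of (F4). We claim that $(P_t+L^{m,q}P)(z_0)=0$ for some $(m,q)\in\mathcal F(z_0)$.

If not, this affine function of $(m,q)$ has a strict sign on $\mathcal F(z_0)$. All limit points of $(m_j,q_j)(z)$, as $j\to\infty$ and $z\to z_0$, lie in $\mathcal F(z_0)$. So $P_t+L_jP$ has one sign and modulus at least $c$ on $Q_r$, for small $r$ and large $j$. Start the $j$th diffusion at $z_0$ and let $\tau$ be its exit time from $Q_r$. Bounded coefficients give $\mathbb E[\tau-t_0]\ge cr^2$. Itô's formula for $P-g_j$ then yields
$$cr^2\le\sup_{Q_r}|P-g_j|.$$
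Letting $j\to\infty$ contradicts (F4), and the claim follows.

Measurable selection now gives a pair with values in $\mathcal F(z)$ such that $g_t+Lg=0$ a.e. By (5), the function $\lambda g+g^2-V$ solves the same equation with terminal value $\xi^2$. By uniqueness in Lemma A.1, these two functions are the moments of the pair. The pair is therefore a relaxed solution. $\square$

*Proof of Proposition 3.1.* Take $\alpha\le1/2$ small enough for (13) and (F3). Let $\mathcal G=\{\gamma:\|\gamma/s\|_{C^\alpha}\le C\}$, with $C$ from (13). This set is convex, and it is compact for locally uniform convergence.

For $\gamma\in\mathcal G$, consider (5) with $g_y$ replaced by $\gamma$. Parametrize $\Lambda(z)$ by the projections onto it of the points of a fixed large disc. A projection is $\frac12$-Hölder as a function of the convex set, so the equation for $V/\rho$ has the form required in (F3). It has a unique solution, with $V/\rho$ bounded in $C^{2+\alpha}$ independently of $\gamma$.

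Given $\varepsilon>0$, let $(m,q)(z)$ be the projection of $(A,-B/2)/\varepsilon$ onto $\Lambda(z)$. It maximizes
$$mA-\tfrac12qB-\tfrac\varepsilon2(m^2+q^2),$$
so it attains the maximum in (5) up to $C\varepsilon$. Map $\gamma$ to the function $g_y$ of this pair.

By (13), the map sends $\mathcal G$ into itself. By compactness and uniqueness, $V$ depends continuously on $\gamma$ in $C^{1,2}_{\rm loc}$, so the map is continuous by Lemma A.1. The Schauder-Tychonoff theorem gives a fixed point. Let $\varepsilon\to0$ and apply Lemma A.2. $\square$

### A.3. Nondegeneracy

Until the last step of this subsection, $y$ ranges over a bounded set, and constants may depend on that set. For $y_1<y_2<y_3$, put $d_1=y_2-y_1$, $d_2=y_3-y_2$ and $d=d_1+d_2$. For a pair, define
$$\Delta=\det\big[1,\ g(t,y_i),\ f(t,y_i)\big]_{i=1}^3,\qquad D=\det\big[1,\ y_i,\ g(t,y_i)\big]_{i=1}^3 .$$

Run three independent copies $Y^i$ of (2) from these points. Along them $\Delta$ is a martingale, being a sum of products of independent martingales. It vanishes when two copies meet. Therefore
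$$\Delta=\mathbb E\Big[\prod_{i<j}\big(\xi(Y_T^j)-\xi(Y_T^i)\big);\ \text{no two copies meet}\Big]\ge0.\tag{15}$$
Define $\varphi$ by $f(t,y)=\varphi(t,g(t,y))$. By (15), $\varphi(t,k)$ is convex in $k$. The next two lemmas quantify this convexity.

**Lemma A.3.** There are $\kappa\in(0,1)$, $R>4$ and a compactly supported Lipschitz function $Z\ge0$ with $Z(0)=1$ and the following properties. The measure $Z''$ has a nonnegative singular part, and almost everywhere
$$\sigma Z''+wZ'+(1+\kappa)Z\ge0\quad\text{for all }\sigma\in[1,R].$$

*Proof.* Put $U=wZ'+(1+\kappa)Z$ and solve
$$Z''=-U/R\ \text{ where }U\ge0,\qquad Z''=-U\ \text{ where }U\le0,$$
with $Z(0)=1$ and $Z'(0)=0$. The solution is even, satisfies the stated inequality and depends continuously on $(\kappa,R)$. It suffices to show that it becomes negative when $(\kappa,R)=(1,4)$. The same then holds for nearby parameters, and we replace $Z$ by zero beyond its first zeros.

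For $(\kappa,R)=(1,4)$, up to the first zero of $U$,
$$Z=\sum_{n\ge0}\frac{(-w^2/4)^n}{(2n-1)!!},\qquad U=\sum_{n\ge0}\frac{(2n+2)(-w^2/4)^n}{(2n-1)!!}.$$
At $w^2=3$, the second series is at most $2-3+\frac98-\frac9{40}+\frac{27}{896}<0$. So $U$ has a first zero $w_1<\sqrt3$. There $Z'<0$, and hence $Z>0$.

Continue from $w_1$ by the linear equation $Z''+wZ'+2Z=0$. Then $(e^{w^2/2}U)'=3e^{w^2/2}Z'$ and $wZ'=U-2Z$. Thus $U$ and $Z'$ stay negative as long as $Z\ge0$, and the continuation solves the original equation there.

The linear equation also has the solution $Z_*=we^{-w^2/2}$. At $w_1$,
$$Z'/Z-Z_*'/Z_*=(w_1^2-3)/w_1<0 .$$
The Wronskian formula gives $(Z/Z_*)'=-c\,e^{w^2/2}/w^2$. So $Z$ reaches zero, and it does so with negative slope. $\square$

**Lemma A.4.** Under Assumption 2.2(b), every pair satisfies $\Delta\ge c\,d_1d_2\,d^{1+\kappa}$.

*Proof.* We mollify $m$ and $q$ and prove the bound uniformly in the mollification. Lemma A.1 then lets us pass to the limit.

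Regard $\sigma=qg_y^2$ as a function of $(t,k)$. The functions $\min_{K(z)}q_v$ and $g_y$ are positive and equicontinuous, and $R>4$. Hence $\sup\sigma\le R\inf\sigma$ on every cylinder of a fixed small size, for all sufficiently fine mollifications. The chain rule gives $\varphi_t+\frac12\sigma\varphi_{kk}=0$. So $\psi=\varphi_{kk}\ge0$ satisfies
$$\psi_t+\tfrac12(\sigma\psi)_{kk}=0,\qquad\psi(T,\cdot)=2 .$$
With $k_i=g(t,y_i)$, we also have
$$\Delta=\int_{k_1}^{k_3}\mathcal T(k)\,\psi(t,k)\,dk,\tag{16}$$
where $\mathcal T$ is the tent function with peak $(k_2-k_1)(k_3-k_2)$ at $k_2$.

By Girsanov's theorem and a time change, each copy stays within $\delta$ of its starting point until $T$ with probability at least $c(\delta)>0$. By (15) and (16), the mass of $\psi(t,\cdot)$ on intervals of any fixed length is therefore bounded below.

Fix $(t_0,k_0)$, and let $\sigma_0$ be the infimum of $\sigma$ on its small cylinder. Put
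$$\tau=r^2+\sigma_0(t-t_0),\qquad\zeta=\tau^{-(1+\kappa)/2}\,Z\big((k-k_0)/\sqrt\tau\big).$$
For a fixed small $h$ and all small $r$, the support of $\zeta$ stays in the cylinder until $t_1=\min(t_0+h,T)$. By Lemma A.3, with $w=(k-k_0)/\sqrt\tau$,
$$\frac d{dt}\int\psi\zeta\,dk\le-\frac{\sigma_0}{2}\,\tau^{-(3+\kappa)/2}\int\psi\Big[\frac\sigma{\sigma_0}Z''+wZ'+(1+\kappa)Z\Big]dk\le0 .$$
At time $t_1$, we have $\int\psi\zeta\,dk\ge c$. This follows from the previous paragraph if $t_1=t_0+h$, and from $\psi=2$ if $t_1=T$. So the same bound holds at $t_0$.

It follows that $\psi(t_0,\cdot)$ has mass at least $c\,\ell^{1+\kappa}$ on every interval of length $\ell$. On the middle half of $[k_1,k_3]$, the function $\mathcal T$ is at least a quarter of its peak. Now (16) proves the lemma. $\square$

The next lemma shows that where $\varphi$ is nearly affine, so is $g$.

**Lemma A.5.** Let Assumption 2.2(b) hold, and put $\beta=3/(3+\kappa)$. For every pair and every $y_0$,
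$$|D|\le C\Delta^\beta\quad\text{whenever }d\le1\text{ and }|y_2-y_0|\le\tfrac12 .$$

*Proof.* Let $\chi$ be a smooth cutoff that equals $1$ for $|y-y_0|\le\frac12$ and $0$ for $|y-y_0|\ge1$. Stop the three copies when two of them meet, when $d=1$, when $|Y^2-y_0|=1$, or at time $T$.

At the stopping time, $|\chi(Y^2)D|\le C\Delta\le C\Delta^\beta$. Indeed, the left side vanishes in the first and third cases. In the second case, $|D|\le Cd_1d_2$ and Lemma A.4 applies. At time $T$, $|D|\le Cd_1d_2d\le C\Delta$.

Each $g(t,Y^i)$ is a martingale, the copies are independent, and $g$ is locally Lipschitz in $y$. So $D$, its drift and its diffusion coefficients are all $O(d)$. The drift of $\chi(Y^2)D$ is therefore $O(d)$.

As a function of $k_3$, $\Delta$ is convex and vanishes at $k_3=k_2$. Hence $\partial_{k_3}\Delta\ge\Delta/(k_3-k_2)$. In the same way, $|\partial_{k_1}\Delta|\ge\Delta/(k_2-k_1)$. With $\delta=\min(d_1,d_2)$, the martingale $\Delta$ thus has quadratic variation rate at least $c\Delta^2/\delta^2$. Lemma A.4 gives $\Delta\ge c\,\delta d^{2+\kappa}$. So the drift of $\Delta^\beta$ is at most
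$$-c\,\Delta^\beta/\delta^2\le-c\,\delta^{\beta-2}d^{(2+\kappa)\beta}\le-c\,d^{(3+\kappa)\beta-2}=-c\,d .$$
For large $C$, the stopped processes $C\Delta^\beta\pm\chi(Y^2)D$ are bounded supermartingales with nonnegative final values. Their initial values are therefore nonnegative. $\square$

*Proof of Proposition 3.2.* Suppose that $A(z_0)=0$ and $B(z_0)\le0$. Then $t_0<T$, because $B=2s^2$ at time $T$.

*Step 1: a function that vanishes to more than second order.* Put
$$F=(g-g(z_0))^2-V+V(z_0)=f-(\lambda+2g(z_0))\,g+\text{constant}.$$
Then $F_t+LF=0$, and $F(t_0,\cdot)$ is a convex function of $g$. Its value and slope vanish at $y_0$, so it is nonnegative. Since
$$F(t_0,y)=\tfrac12B(z_0)(y-y_0)^2+o\big((y-y_0)^2\big),$$
we get $B(z_0)=0$. Thus $V_{yy}(z_0)=2g_y(z_0)^2$, and $V_t(z_0)=0$ by (5). Now (13) and the regularity of $V$ give $\sup_{Q_r}|F|=O(r^{2+\alpha})$ for some $\alpha>0$.

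Replacing $f$ by $F$ does not change $\Delta$. So, for triples in $Q_r$,
$$\Delta\le Cr\sup_{Q_r}|F|.\tag{17}$$
Let $\nu^*$ be the supremum of the $\nu$ for which $\sup_{Q_r}|F|=O(r^{2+\nu})$. By (17) and Lemma A.4, $0<\nu^*\le\kappa$. Choose $\nu\in(0,\nu^*)$ with $\nu+1-\kappa>\nu^*$, and put $\bar\nu=(3+\nu)\beta-2$. Then
$$\nu^*<\nu+1-\kappa\le\bar\nu<1 .$$
We will show that $\sup_{Q_r}|F|=O(r^{2+\bar\nu})$, which contradicts the definition of $\nu^*$.

*Step 2: the size of $g_{yy}$.* By (17) and Lemma A.5, $|D|\le Cr^{2+\bar\nu}$ for triples in $Q_r$. Take $y_1=y_0-r$ and $y_3=y_0+r$. On each time slice of $Q_r$, the function $g$ is then within $Cr^{1+\bar\nu}$ of an affine function $\ell_t$.

Let $\chi(y)$ and $\eta(t)$ be standard cutoffs between $Q_r$ and $Q_{2r}$. Let $\bar u(t)$ be the $\chi^2$-weighted mean of $u=g_y$. Test (14) with $(u-\bar u)\chi^2\eta$. The time derivative of $\bar u$ drops out, because $\int(u-\bar u)\chi^2dy=0$. We obtain
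$$\iint_{Q_r}g_{yy}^2\le Cr^{-2}\iint_{Q_{2r}}(u-\bar u)^2+Cr^3 .$$
On each slice of $Q_{2r}$, interpolation gives
$$\int(u-\bar u)^2\le C\int(g-\ell_t)_y^2\le\varepsilon r^2\int g_{yy}^2+C_\varepsilon r^{-2}\int(g-\ell_t)^2 .$$
For small $\varepsilon$, the quantity $M(r)=r^{-3}\iint_{Q_r}g_{yy}^2$ therefore satisfies $M(r)\le\frac12M(2r)+Cr^{2\bar\nu-2}$. Iteration gives
$$M(r)\le Cr^{2\bar\nu-2}.\tag{18}$$

*Step 3: the use of optimality.* Let $q_0(z)=\min_{K(z)}q_v$. The pair does at least as well in (5) as a minimum-variance portfolio, so
$$(q-q_0)B\le C|A| .$$
Differentiating $V=\lambda g+g^2-\varphi(t,g)$ twice gives, almost everywhere,
$$B=\varphi_{kk}\,g_y^2-\frac A{g_y}(g_{yy}-\vartheta g_y)\ge-C|A|(1+|g_{yy}|).$$
Since $q\ge q_0$, these two bounds imply $|(q-q_0)B|\le C|A|(1+|g_{yy}|)$.

On $Q_r$, the quantities $A$, $F_y$, $g-g(z_0)$ and $q_0-q_0(z_0)$ are $O(r)$, and $B$ is bounded. Moreover,
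$$F_{yy}=B-\vartheta A+2(g-g(z_0))\,g_{yy}.$$
Inserting these facts in $F_t+LF=0$ yields
$$\big|F_t+\tfrac12q_0(z_0)F_{yy}\big|\le Cr\,(1+|g_{yy}|)\quad\text{a.e. on }Q_r .$$
By (18), the right side has root mean square $O(r^{\bar\nu})$. So (F5) gives $\sup_{Q_r}|F-P|=O(r^{2+\bar\nu})$, and Step 1 forces $P=0$. This is the desired contradiction. Hence $B>0$ wherever $A=0$.

*Step 4: uniformity.* By (13),
$$A=\lambda g_y+2gg_y-f_y\ge c\lambda s-Cs^2 .$$
So (7) holds where $s\le c_0\lambda$, for a small constant $c_0$.

Suppose that $(|A|+B^+)/\rho\to0$ along points $(t_j,y_j)$ with $s_j=s(y_j)>c_0\lambda$. Translate $y$ by $y_j$, divide $g$ by $s_j$, and divide $V$ by $s_j^2$. Since
$$\xi(y+y_j)/s_j=\sinh y+\vartheta(y_j)\cosh y,$$
this produces relaxed solutions for the data $(\vartheta(y_j),\ \lambda/s_j,\ K(\cdot,\cdot+y_j))$, with the same bounds. By the Arzelà-Ascoli theorem, these data and the times $t_j$ converge along a subsequence. The limit satisfies Assumptions 2.1 and 2.2(b). Lemma A.2 then gives a relaxed solution with $A=0$ and $B\le0$ at some point, which Steps 1–3 exclude. $\square$

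### A.4. Regularity and Uniqueness

*Proof of Proposition 3.3.* By (8), $v^*$ is the only maximizer, so the pair equals $(m_{v^*},q_{v^*})$.

Let $z,z'$ be at parabolic distance $\delta\le1$, and let $\bar v\in K(z)$ be nearest to $v^*(z')$. The functions $A/\rho$ and $B/\rho$ lie in $C^\alpha$, and $K$ is Lipschitz. Hence $\bar v$ maximizes $H/\rho$ at $z$ up to $C\delta^\alpha$. By (8), $|v^*(z)-v^*(z')|\le C\delta^{\alpha/2}$.

After decreasing $\alpha$, the linear case of (F3) and Lemma A.1 give $g/s\in C^{2+\alpha}$. In particular, $|g_{yy}|\le Cs$. Theorem 2.1 shows that $v^*$ is an equilibrium.

Now let $\pi$ be an equilibrium for $\tilde\lambda$. Mark its functions with tildes, and write $\delta V=\tilde V-V$, and similarly for the other differences. By Theorem 2.1, almost everywhere $\tilde V$ solves (5) and $\pi$ is carried by maximizers $\tilde v$ of $\tilde H$. For these maximizers,
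$$c\rho\,|\tilde v-v^*|^2\le(H-\tilde H)(v^*)-(H-\tilde H)(\tilde v)\le C(|\delta A|+|\delta B|)\,|\tilde v-v^*| .$$
Thus
$$|\tilde v-v^*|\le C(|\delta A|+|\delta B|)/\rho .\tag{19}$$

The difference $\max\tilde H-\max H$ lies between $(\tilde H-H)(v^*)$ and $\int(\tilde H-H)\,d\pi$. So it equals $m^\circ\delta A-\frac12q^\circ\delta B$ for some pair $(m^\circ,q^\circ)$, whose generator we call $L^\circ$. Subtracting the equations gives
$$\delta V_t+L^\circ\delta V=q^\circ(g_y+\tilde g_y)\,\delta g_y,\qquad\delta V(T,\cdot)=(\tilde\lambda-\lambda)\xi,$$
$$\delta g_t+\tilde L\,\delta g=(L-\tilde L)g,\qquad\delta g(T,\cdot)=0 .$$
Since $\rho\ge s^2$, the first source divided by $\rho$ is bounded by $C|\delta g_y|/s$. By (19) and $|g_y|+|g_{yy}|\le Cs$, the second source divided by $s$ is bounded by
$$C(|\delta V_y|+|\delta V_{yy}|)/\rho+C|\delta g_y|/s .$$

Take $\omega=\cosh^{-2}(y-y_0)$ and $\epsilon=|\tilde\lambda-\lambda|/(\lambda+s(y_0))$. The norms below are finite by Lemma A.1, and (12) gives
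$$\|\delta V\|^2_{\omega/\rho,t}\le C\epsilon^2+C\int_t^T\|\delta g\|^2_{\omega/s,r}\,dr,$$
$$\|\delta g\|^2_{\omega/s,t}\le C\|\delta V\|^2_{\omega/\rho,t}+C\int_t^T\|\delta g\|^2_{\omega/s,r}\,dr .$$
Substitute the first inequality into the second and apply Gronwall's lemma. Both norms are then at most $C\epsilon$, and (19) gives (9). $\square$
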